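# A Matrix-Free Proof of Convergence for Sparse Variational Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the squared exponential kernel and $N$ normally distributed inputs, Burt, Rasmussen and van der Wilk showed that $O(\log N)$ eigenfunction inducing features bring the sparse variational posterior arbitrarily close to the exact posterior in KL-divergence. Existing proofs evaluate Gaussian marginal likelihoods and compare them through matrix inequalities. We give a self-contained proof that evaluates no marginal likelihood and uses no matrix inverse, determinant or Mercer expansion. Its main step needs only Jensen's inequality and the moment generating function of a scalar normal variable.

## 1. Introduction

Exact Gaussian process regression becomes expensive as the number $N$ of observations grows. The variational method of Titsias (2009) reduces the cost by updating the law of only $M$ linear features of the process, and its error is measured by a KL-divergence between processes (Matthews et al., 2016). Burt et al. (2018, Theorem 2) proved that, for the squared exponential kernel and normal inputs, this divergence is small with high probability when $M$ is a constant multiple of $\log N$. The same authors later shortened the argument and extended it to inducing points (Burt et al., 2019, 2020).

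In this note we give a simpler proof of the 2018 theorem. It rests on one observation: after averaging over the part of the process that the features miss, the unnormalized likelihood is at most a *power* of the likelihood with that part deleted. The exponent is close to one when the missing part is small. Jensen's inequality then compares the two normalizing constants without computing either.

## 2. A Bound on the KL-Divergence

Let $P$ be the law of a centered Gaussian process $f$ whose kernel satisfies $k(x,x)=v$. Fix inputs $x_1,\dots,x_N$, outputs $\mathbf y\in\mathbb R^N$ and a noise variance $\sigma^2>0$. Write $\mathbf f=(f(x_i))_{i=1}^N$ and $\Phi(\mathbf z)=\|\mathbf y-\mathbf z\|^2/(2\sigma^2)$. The exact posterior is

$$
d\hat P=\frac{e^{-\Phi(\mathbf f)}}{Z}\,dP,\qquad Z=\mathbb E_P\,e^{-\Phi(\mathbf f)}. \tag{1}
$$

Let $\mathbf u$ be a vector of $M$ linear features of $f$, centered and jointly Gaussian with $f$. The variational family consists of the laws under which $\mathbf u$ is Gaussian and $f$ given $\mathbf u$ is distributed as under $P$. The approximation $Q$ minimizes $KL(\,\cdot\,\|\hat P)$ over this family.

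As in Shi et al. (2020), split $\mathbf f=\mathbf g+\mathbf h$ with $\mathbf g=\mathbb E_P[\mathbf f\mid\mathbf u]$. Then $\mathbf g$ is linear in $\mathbf u$, and under $P$ the residual $\mathbf h$ is centered Gaussian and independent of $\mathbf u$. Its size is

$$
t=\mathbb E_P\|\mathbf h\|^2=\sum_{i=1}^N r(x_i),\qquad r(x)=\operatorname{var}_P\big(f(x)\mid\mathbf u\big). \tag{2}
$$

This is the quantity usually written $\operatorname{tr}(\mathbf K_{f,f}-\mathbf Q_{f,f})$.

**Lemma 1** *For all inputs, outputs and features,*

$$
KL(Q\|\hat P)\le\frac{t}{2\sigma^2}\left(1+\frac{\|\mathbf y\|^2+Nv}{\sigma^2}\right). \tag{3}
$$

Appendix A contains the proof. The corresponding bound of Burt et al. (2018) is somewhat sharper, with $\|\mathbf y\|^2/(\sigma^2+t)$ as the last fraction. Under their standing assumption $\|\mathbf y\|^2=O(N)$, both give $KL(Q\|\hat P)=O(Nt)$, which is all the theorem requires.

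## 3. Eigenfunction Features and the Rate of Convergence

### 3.1. Connection to Earlier Proofs

The original proof controls $t$ by a pointwise bound on Hermite functions and Chebyshev's inequality. Burt et al. (2019, Theorem 1) showed that a first moment and Markov's inequality suffice when the features are defined from the input density. A density ratio bound from the 2018 paper extends this to mismatched variances. That combination is the simplest earlier proof we know, and we keep both of these steps. Its other ingredients are:

1. the closed forms of the marginal likelihood and of the optimized evidence lower bound (Titsias, 2009);
2. the marginal likelihood upper bound of Titsias (2014), which uses the monotonicity properties of determinants and inverses in the semidefinite order;
3. a diagonalization, to estimate the gap between the upper and lower bounds;
4. Mercer's expansion on the real line, together with the full spectrum of the squared exponential kernel (Zhu et al., 1997).

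The finer analyses of Nieman et al. (2022) and Xun (2026) also start from the closed forms in the first item.

The scalar argument in Appendix A replaces the first three items together. It is related in spirit to the bound of Titsias (2014), since tempering a Gaussian likelihood amounts to increasing its noise variance. In place of the fourth item we need only exhibit $M$ eigenvalues, without knowing whether there are others. Appendix B does this by completing a square.

### 3.2. The Features

Let $q$ be a probability density on $\mathbb R$ and let $k$ be continuous. The operator

$$
(\mathcal K\psi)(x)=\int k(x,z)\psi(z)q(z)\,dz
$$

is compact, self-adjoint and positive on $L^2(q)$. Let $\lambda_0\ge\dots\ge\lambda_{M-1}$ be its $M$ largest eigenvalues, which are positive for the kernel considered below. Choose orthonormal eigenfunctions with $\mathcal K\phi_m=\lambda_m\phi_m$ pointwise. The eigenfunction features of Burt et al. (2018) are

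$$
u_m=\lambda_m^{-1/2}\int f(z)\phi_m(z)q(z)\,dz,\qquad 0\le m<M.
$$

Fubini's theorem gives $\operatorname{cov}(u_m,f(x))=\sqrt{\lambda_m}\,\phi_m(x)$ and $\operatorname{cov}(u_m,u_n)=\delta_{m,n}$. Conditioning on these independent standard normal variables leaves the variance

$$
r(x)=v-\sum_{m<M}\lambda_m\phi_m(x)^2. \tag{4}
$$

### 3.3. The Squared Exponential Kernel

From now on $k(x,z)=v\exp\big(-(x-z)^2/(2\ell^2)\big)$, and $q$ is the density of $\mathcal N(0,s^2)$. Let $B$ be the unique solution in $(0,1)$ of

$$
\frac{(1-B)^2}{B}=\frac{\ell^2}{s^2}. \tag{5}
$$

This is the constant $B$ of Burt et al. (2018), written differently.

**Theorem 2** *Let the inputs be i.i.d. $\mathcal N(0,s'^2)$ with $0<s'\le s$, and let $\mathbf y$ depend on them in any way. With $M$ eigenfunction features defined from $q$, for all $\epsilon,R>0$,*

$$
\Pr\big(KL(Q\|\hat P)>\epsilon\big)\le\Pr\big(\|\mathbf y\|^2>RN\big)+\frac{s}{s'}\,\frac{vNB^M}{2\sigma^2\epsilon}\left(1+\frac{(R+v)N}{\sigma^2}\right). \tag{6}
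$$

*In particular, suppose $\|\mathbf y\|^2=O(N)$, surely or in probability, and take $M=\lceil c\log N\rceil$ with any fixed $c>2/\log(1/B)$. Then for every $\epsilon,\delta>0$ and all sufficiently large $N$,*

$$
\Pr\big(KL(Q\|\hat P)>\epsilon\big)<\delta.
$$

This contains Theorem 2 of Burt et al. (2018), which assumes $2s'^2<s^2$ and inherits the condition on $\mathbf y$ from their Lemma 1. The constant $c$ can be chosen from $s/\ell$ alone. The next section states the one further estimate we need, and Appendix B gives the proofs.

## 4. A Bound on the Residual Variance

**Lemma 3** *In the setting of Section 3.3,*

$$
\int r(x)q(x)\,dx\le vB^M. \tag{7}
$$

The eigenvalues behind this bound are due to Zhu et al. (1997). We recover them from the leading coefficients of polynomials, a standard device for Markov operators (see Diaconis et al., 2008).

Since the input density is at most a constant multiple of $q$, Lemma 3 gives $\mathbb E\,t=O(NB^M)$. Lemma 1 costs one more factor of $N$, so it is enough that $N^2B^M\to0$.

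## References

David R. Burt, Carl Edward Rasmussen, and Mark van der Wilk. Explicit rates of convergence for sparse variational inference in Gaussian process regression. In *Symposium on Advances in Approximate Bayesian Inference*, 2018.

David R. Burt, Carl Edward Rasmussen, and Mark van der Wilk. Rates of convergence for sparse variational Gaussian process regression. In *International Conference on Machine Learning*, 2019. arXiv:1903.03571.

David R. Burt, Carl Edward Rasmussen, and Mark van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *Journal of Machine Learning Research*, 21, 2020. arXiv:2008.00323.

Persi Diaconis, Kshitij Khare, and Laurent Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23(2), 2008. arXiv:0808.3852.

Alexander G. de G. Matthews, James Hensman, Richard Turner, and Zoubin Ghahramani. On sparse variational methods and the Kullback-Leibler divergence between stochastic processes. In *Artificial Intelligence and Statistics*, pages 231–239, 2016.

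Dennis Nieman, Botond Szabo, and Harry van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. *Journal of Machine Learning Research*, 23, 2022. arXiv:2109.10755.

Jiaxin Shi, Michalis K. Titsias, and Andriy Mnih. Sparse orthogonal variational inference for Gaussian processes. In *Artificial Intelligence and Statistics*, 2020. arXiv:1910.10596.

Michalis K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In *Artificial Intelligence and Statistics*, pages 567–574, 2009.

Michalis K. Titsias. Variational inference for Gaussian and determinantal point processes. In *NIPS Workshop on Advances in Variational Inference*, 2014.

Huaiqi Xun. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.

Huaiyu Zhu, Christopher K. I. Williams, Richard Rohwer, and Michal Morciniec. Gaussian regression and optimal finite dimensional linear models. Technical report, Aston University, 1997.

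## Appendix A. Proof of Lemma 1

**Proof** Put $\tau=t/\sigma^2$. Expanding the square gives

$$
\Phi(\mathbf f)=\Phi(\mathbf g)-W+\frac{\|\mathbf h\|^2}{2\sigma^2},\qquad W=\frac{\langle\mathbf h,\mathbf y-\mathbf g\rangle}{\sigma^2}. \tag{8}
$$

Under $P$ and given $\mathbf u$, the scalar $W$ is centered normal. By Cauchy–Schwarz, its conditional variance is at most $t\|\mathbf y-\mathbf g\|^2/\sigma^4=2\tau\Phi(\mathbf g)$.

Delete the residual from (1) to define

$$
dQ_0=\frac{e^{-\Phi(\mathbf g)}}{Z_0}\,dP,\qquad Z_0=\mathbb E_P\,e^{-\Phi(\mathbf g)}.
$$

This density is the exponential of a concave quadratic in $\mathbf u$ alone. It therefore keeps $\mathbf u$ Gaussian and leaves conditional laws given $\mathbf u$ unchanged. Hence $Q_0$ is in the variational family, and (8) gives

$$
KL(Q\|\hat P)\le KL(Q_0\|\hat P)=\mathbb E_{Q_0}\big[\Phi(\mathbf f)-\Phi(\mathbf g)\big]+\log\frac{Z}{Z_0}=\frac\tau2+\log\frac{Z}{Z_0}. \tag{9}
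$$

To compare $Z$ with $Z_0$, drop the nonnegative term $\|\mathbf h\|^2/(2\sigma^2)$ from (8) and use the normal moment generating function:

$$
\mathbb E_P\big[e^{-\Phi(\mathbf f)}\mid\mathbf u\big]\le e^{-\Phi(\mathbf g)}\,\mathbb E_P\big[e^{W}\mid\mathbf u\big]\le\big(e^{-\Phi(\mathbf g)}\big)^{1-\tau}.
$$

If $\tau\le1$, taking expectations and applying Jensen's inequality yields $Z\le Z_0^{1-\tau}$. If $\tau>1$, the same inequality holds because $Z,Z_0\le1$. Applying Jensen's inequality once more,

$$
\log\frac{Z}{Z_0}\le-\tau\log Z_0\le\tau\,\mathbb E_P\Phi(\mathbf g)\le\tau\,\frac{\|\mathbf y\|^2+Nv}{2\sigma^2}.
$$

The last step uses $\mathbb E_P\,\mathbf g=0$ and $\mathbb E_P\|\mathbf g\|^2\le\mathbb E_P\|\mathbf f\|^2=Nv$. Substituting into (9) proves (3). ■

## Appendix B. Proof of Theorem 2

**Proof of Lemma 3** Let $w(x)=\exp\big(-(1-B)x^2/(2\ell^2)\big)$. By (5),

$$
(x-z)^2+(1-B)z^2+\frac{\ell^2}{s^2}z^2=(1-B)x^2+\frac{(z-Bx)^2}{B}.
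$$

Divide by $-2\ell^2$, exponentiate, and use $\sqrt B\,\ell/s=1-B$ to obtain

$$
k(x,z)\,w(z)\,q(z)=v(1-B)\,w(x)\,\mathcal N(z;Bx,B\ell^2).
$$

The $m$th moment of the normal density on the right is a polynomial in $x$ with leading term $B^mx^m$. Thus $\mathcal K$ acts triangularly on the linearly independent functions $w,xw,\dots,x^{M-1}w\in L^2(q)$, with diagonal coefficients $v(1-B)B^m$. These $M$ distinct positive numbers are eigenvalues of $\mathcal K$, and their sum is $v(1-B^M)$. The $M$ largest eigenvalues sum to at least as much, so integrating (4) gives

$$
\int r(x)q(x)\,dx=v-\sum_{m<M}\lambda_m\le vB^M.\qquad■
$$

**Proof of Theorem 2** Since $s'\le s$, the input density $p$ satisfies $p\le(s/s')q$. As $r\ge0$, equations (2) and (7) give

$$
\mathbb E\,t=N\int r(x)p(x)\,dx\le\frac{s}{s'}\,vNB^M.
$$

On the event $\|\mathbf y\|^2\le RN$, Lemma 1 bounds the divergence by $\frac{t}{2\sigma^2}\big(1+(R+v)N/\sigma^2\big)$. Markov's inequality for $t$ now gives (6).

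For the last assertion, choose $R$ so that the first term on the right of (6) is below $\delta/2$ for all large $N$. The second term is $O\big(N^{2-c\log(1/B)}\big)$, which tends to zero. ■

**Remark 4** *The condition $s'\le s$ can be removed by enlarging $c$. Suppose $\theta=s^2/s'^2<1$, and define $L>0$ by $e^{-L^2/(2s^2)}=B^M$. On $[-L,L]$ we have $p\le B^{-(1-\theta)M}q$. The complement has $p$-mass at most $2e^{-L^2/(2s'^2)}=2B^{\theta M}$. Since $0\le r\le v$, Lemma 3 gives $\mathbb E\,t\le3vNB^{\theta M}$. The last assertion of Theorem 2 then follows as before for any $c>2/(\theta\log(1/B))$.*
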